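# Ratings Calibrate Duels: Minimax Regret for Hybrid Bandits That Compare Sample Averages

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid bandit algorithms combine absolute ratings with pairwise duels, usually assuming that a link function maps mean ratings to win probabilities. When duels are built from rating data, however, the winner may simply be the arm whose $n$ sampled ratings have the larger average. Such duels obey no link function and can favor the arm with the smaller mean. We study their value for arbitrary rating distributions on $[0,1]$, with regret measured in mean rating.

With $K$ arms, a known horizon of $T$ online ratings, and sufficiently many unbiased offline duels on every pair, the minimax regret is $\Theta(\min\{T/n,\sqrt{KT/n}\})$. For $T\ge Kn^2$, this improves on either source alone by a factor of at least order $\sqrt n$. With $T$ online duels and $N$ unbiased offline ratings per arm, where $Cn\log(Kn)\le N\le nT/K$, the minimax regret is $\Theta(\sqrt{KT/n}+T\sqrt{\log K/(nN)})$. Both upper bounds use a bounded statistic, derived from Stein's equation, whose expectation corrects the disagreement between a duel and the means exactly.

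## 1 Introduction

Historical data can reduce the cost of exploration in a multi-armed bandit (Cheung and Lyu, 2024). He et al. (2025) extended this idea to heterogeneous feedback, where offline ratings assist online duels or offline duels assist online ratings. Their analysis uses the Bradley–Terry model. Both data types then estimate the same quantity, and their sample sizes add.

The MovieLens and Yelp experiments in that paper generate duels differently. They draw $n$ ratings of each arm, with $n=3$ or $n=10$, and compare the averages. The win probability now depends on the whole rating distributions. For example, let one arm be rated $1$ with probability $1/(3n)$ and $0$ otherwise, and let another always be rated $1/(6n)$. The first has twice the mean, yet loses at least two thirds of the duels. This raises a question:

*What is a duel between sample averages worth to a learner who cares about means?*

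Duels alone cannot always resolve gaps of order $1/n$, so one might expect them to become useless once ratings resolve smaller gaps. We show that they remain useful at every scale. The learner can spend its ratings on estimating the *error of the duel*, which can be done with variance smaller by a factor of order $n$ than estimating the gap directly in the worst case. Our contributions are as follows.

- **Calibration.** For any two distributions on $[0,1]$, a bounded function of $4n$ ratings per arm corrects the duel in expectation (Lemma 1).
- **Offline ratings, online duels.** For unbiased ratings, we prove upper and lower bounds that match up to constants when $Cn\log(Kn)\le N\le nT/K$ (Theorems 1 and 2).
- **Offline duels, online ratings.** Suppose each pair has $M\ge C\log(Kn)$ offline duels, with win probabilities shifted by at most a known $V\le1/32$. We determine the minimax regret up to constants when $M\ge(n+T/K)\log K$, and also when $K$ is bounded (Theorems 3 and 4).
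- **Effective sample size.** For choosing between two arms, $N$ ratings of each and $M$ unbiased duels are worth $1+N+n\min\{M,N+n\}$ ratings, up to constants (Corollary 1).

Appendix B compares these results with existing work.

## 2 Preliminaries

There are $K\ge2$ arms. Arm $i$ has an unknown rating distribution $P_i$ on $[0,1]$, with mean $\mu_i$ and gap $\Delta_i=\max_j\mu_j-\mu_i$. All draws are independent.

An **$n$-duel** between $i$ and $j$ draws $n$ fresh, hidden ratings for each side. It returns $Y=1$ if the ratings of $i$ have the larger sum, $Y=-1$ if they have the smaller sum, and a fair sign in case of a tie. Let $p_{ij}=\Pr(Y=1)$, and let $W_{ij}$ be the difference of the two sums. With $\operatorname{sgn}0=0$, define
$$q_{ij}=2p_{ij}-1=\mathbb E\operatorname{sgn}W_{ij},\qquad \theta_{ij}=n(\mu_i-\mu_j),\qquad \sigma_{ij}^2=\operatorname{Var}W_{ij},$$
and $s_{ij}=(1+\sigma_{ij}^2)^{1/2}\le\sqrt{2n}$. We drop subscripts when the pair is clear.

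We consider the two directions introduced by He et al. (2025).

**Setting AR (absolute offline, relative online).** The learner receives $N$ ratings from each $P_i$. In each of $T$ rounds it chooses arms $I_t,J_t$, possibly equal, and observes an $n$-duel. The regret is $\operatorname{Reg}(T)=\mathbb E\sum_t(\Delta_{I_t}+\Delta_{J_t})/2$.

**Setting RA (relative offline, absolute online).** The learner receives $M$ independent duel outcomes for each pair of distinct arms. Their win probabilities satisfy $|p^{\rm off}_{ij}-p_{ij}|\le V$. In each of $T$ rounds it pulls an arm $A_t$ and observes one rating. The regret is $\operatorname{Reg}(T)=\mathbb E\sum_t\Delta_{A_t}$.

The learner knows $n$, $T$ and $V$. The constants $c,C>0$, and those hidden in $\lesssim$, $\gtrsim$ and $\Theta$, are absolute. In proofs of upper bounds, arm $1$ denotes a best arm.

## 3 Calibrating a Duel with Ratings

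Fix an ordered pair $(i,j)$. A **block** is an $n\times4$ array of independent differences $D_{kl}$, each a rating of $i$ minus a rating of $j$. Set
$$W=\sum_{k=1}^nD_{k1},\qquad W'=\sum_{k=1}^nD_{k2},\qquad v=1+\frac12\sum_{k=1}^n(D_{k3}-D_{k4})^2 .$$
Let $m(x)=\int_0^\infty e^{-xt-t^2/2}\,dt$ be the Gaussian Mills ratio, and define
$$h=\sqrt v\,\operatorname{sgn}W-W'\,m\big(|W|/\sqrt v\big).$$
Negating the block preserves $v$ and negates $h$.

A **shuffle** uses two independent fair coins in each row. The first decides whether to exchange $(D_{k1},D_{k2})$ with $(D_{k3},D_{k4})$. The second decides whether to exchange the two entries then in the first two positions. For a function $g$ of the block, $\overline g$ denotes its average over all shuffles.

**Lemma 1 (Calibration).** *Let $\omega:[1,\infty)\to[0,1]$ be measurable, and let $\kappa=\mathbb E[\omega(v)\,m(|W|/\sqrt v)]\ge0$. Then:*

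*(a) $\mathbb E\,\overline{\omega(v)h}=q\,\mathbb E[\omega(v)\sqrt v]-\kappa\theta$.*

*(b) $|\overline{\omega(v)h}|\le104$ for every block.*

*(c) If $|\theta|\le\lambda s$, then $\kappa\ge\frac12\,m(9\lambda+27)\inf_{1\le x\le8s^2}\omega(x)$.*

**Remark 1.** Take $\omega=1$. The corrected margin $q\,\mathbb E\sqrt v-\mathbb E\overline h=\kappa\theta$ has exactly the sign of $\mu_i-\mu_j$. A block estimates $\theta$ directly with noise up to order $\sqrt n$, but it estimates the correction $\mathbb E\overline h$ with noise $O(1)$.

Both algorithms use **Sparring** (Ailon et al., 2014; Saha and Gaillard, 2022). Two independently randomized copies of Tsallis-INF each propose an arm. Given feedback $Z\in[-1,1]$, they receive the losses $(1-Z)/2$ and $(1+Z)/2$, respectively.

## 4 Dueling Bandits with Offline Ratings

**Algorithm 1: CalDuel-AR**

1. For each pair $i\ne j$, match the offline ratings by index and form $\lfloor N/(4n)\rfloor$ disjoint blocks. Let $\hat a_{ij}$ and $\hat h_{ij}$ be the averages of $\sqrt v$ and $\overline h$ over these blocks. Let $\hat\theta_{ij}$ be $n$ times the difference of the sample means.
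2. Set $\mathcal C=\{i:\hat\theta_{ji}\le\hat a_{ji}\text{ for all }j\ne i\}$. If this is empty, set $\mathcal C=[K]$.
3. Run Sparring on $\mathcal C$. When it proposes $(i,j)$, observe the duel $Y$ and return $Z=(\hat a_{ij}Y-\hat h_{ij})/(106\sqrt n)$. Return $Z=0$ if $i=j$.

**Theorem 1.** *If $N\ge Cn\log(Kn)$, then Algorithm 1 satisfies*
$$\operatorname{Reg}(T)\lesssim\sqrt{\frac{KT}{n}}+T\sqrt{\frac{\log K}{nN}}.$$

**Theorem 2.** *For every $N\ge0$ and every policy in Setting AR, some instance with ratings in $\{0,\frac12,1\}$ has*
$$\operatorname{Reg}(T)\gtrsim\frac{T}{\sqrt{1+N+nT/K}}+T\min\left\{\frac1n,\sqrt{\frac{\log K}{nN}}\right\}.$$

**Remark 2.** The bounds match when $Cn\log(Kn)\le N\le nT/K$. When $N>nT/K$, committing to the best offline sample mean has regret $O(T\sqrt{\log K/N})$, within $O(\sqrt{\log K})$ of Theorem 2. At $N=0$, Theorem 2 shows that duels alone incur regret $\Omega(T/n)$.

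## 5 Stochastic Bandits with Offline Duels

Let $\hat q_{ij}=-\hat q_{ji}$ be the average offline outcome, with $\hat q_{ii}=0$. From a fresh online block for $(i,j)$, define the **calibrated duel**
$$Z_{ij}=\frac1{105}\,\overline{\omega(v)\big(\sqrt v\,\hat q_{ij}-h\big)},\qquad \omega(v)=\frac{1}{\max\{1,|\hat q_{ij}|\sqrt v\}}.\tag{1}$$
Lemma 1(b) gives $|Z_{ij}|\le1$.

One block on a poor arm can cost regret of order $n$. We therefore screen each arm $i$ against a reference arm $r\neq i$. Step $t$ of the **test of $i$** pulls $r$ and $i$ once each and records the difference $D_t$, the rating of $r$ minus that of $i$. The test stops at
$$\tau_i=\min\Big\{t\ge1:\sum_{k\le t}\Big(\hat q_{ri}^2(D_k+D_k^2)-\frac\beta n\Big)\ge\ell\Big\},\qquad \ell=1+\frac12\log\frac{T}{Kn},$$
where $\beta$ is the absolute constant of Lemma 5.

**Algorithm 2: CalDuel-RA**

1. Form a tournament with $i\to j$ if $\hat q_{ij}>0$, orienting ties arbitrarily. Let $r$ have maximum out-degree.
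2. If $T<Kn$, pull $r$ throughout. Otherwise repeat the following round, stopping as soon as $T$ pulls have been made.
   - Obtain two proposals from Sparring on $[K]$.
   - For each proposed $i\ne r$, let $k_i$ be one plus the number of earlier rounds in which $i$ was proposed. Continue its test to a total of $\min\{\tau_i,n\lceil\sqrt{k_i}\rceil\}$ steps.
   - The *stand-in* of $i$ is $r$ if $\tau_i\le n\lceil\sqrt{k_i}\rceil$, and is $i$ otherwise. Arm $r$ is its own stand-in.
   - Draw a fresh block for the two stand-ins and return (1) to Sparring.

**Theorem 3.** *If $V\le1/32$ and $M\ge C\log(Kn)$, then Algorithm 2 satisfies*
$$\operatorname{Reg}(T)\lesssim\min\left\{\frac Tn,\sqrt{\frac{KT}n}\right\}+\frac T{\sqrt n}\left(V+\sqrt{\frac{\log K}M}\right).$$

**Theorem 4.** *For all $M\ge0$ and $V\in[0,1]$, and every policy in Setting RA, some instance with ratings in $\{0,\frac12,1\}$ has*
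$$\operatorname{Reg}(T)\gtrsim\min\left\{\frac Tn,\sqrt{\frac{KT}n}\right\}+\min\left\{\sqrt{KT},\frac{TV}{\sqrt n}\right\}+\frac T{\sqrt{T+nM}}.$$

**Remark 3.** MOSS has regret $O(\sqrt{KT})$ without offline data (Audibert and Bubeck, 2009). Run whichever of MOSS and Algorithm 2 has the smaller bound. Under the assumptions of Theorem 3, this matches Theorem 4 whenever $M\ge(n+T/K)\log K$, and whenever $K$ is bounded.

**Remark 4.** Ratings alone have minimax regret $\Theta(\min\{T,\sqrt{KT}\})$. Any policy using only the offline duels has worst-case regret $\Omega(T/n)$, by Lemmas 2 and 8. For $V=0$, large $M$ and $T\ge Kn^2$, Algorithm 2 improves on the better of these by a factor of order $\sqrt n$.

For two arms, the interaction between the sources has a closed form.

**Corollary 1.** *A learner chooses one of two arms after seeing $N\ge0$ ratings of each and $M\ge0$ independent, unbiased $n$-duels. The minimax expected gap of the chosen arm is*
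$$\Theta\Big(\big(1+N+n\min\{M,\,N+n\}\big)^{-1/2}\Big).$$

For example, when $M=N\ge n^2$, each source alone is worth $O(N)$ ratings. Together they are worth $\Theta(nN)$.

## 6 Conclusion

Duels between averages of $n$ ratings can misorder the means. Nevertheless, in sufficient quantity they multiply the worst-case value of each rating by a factor of order $n$.

Several points remain open. We do not determine the dependence on $K$ in Setting RA when $M<(n+T/K)\log K$. Theorem 1 covers neither small $N$ nor shifted offline ratings. Our guarantees are statistical: they use the exact shuffle average, which has $4^n$ terms.

## A Notation

| Notation | Meaning |
|---|---|
| $n$ | ratings on each side of a duel |
| $N$, $M$ | offline ratings per arm, offline duels per pair |
| $q$, $\hat q$ | expected duel outcome and its offline estimate |
| $\theta$, $\sigma^2$ | mean and variance of $W$ |
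| $s^2$ | $1+\sigma^2$, which equals $\mathbb Ev$ |
| $\overline g$ | average of $g$ over shuffles |
| $\kappa$ | slope of the corrected margin in Lemma 1 |
| $\mathcal E$, $\rho$ | good event and offline error, defined in each proof |
| $\Phi$ | standard normal distribution function |

## B Comparisons with Existing Works

### B.1 Comparison with He et al. (2025) and Cheung and Lyu (2024)

These works pool offline and online estimates of a common parameter. Cheung and Lyu add sample counts. He et al. add the number of duels to $N_iN_j/(N_i+N_j)$, where $N_i$ counts the ratings of arm $i$. We take the two settings and the pairwise bias bound from He et al., and the $n$-duel from their experiments. Their theorems assume Bradley–Terry feedback and define gaps through win probabilities, so they do not apply to our model.

### B.2 Comparison with Wang et al. (2025)

Wang et al. observe both feedback types online and use no link function, but assume that duels and means order the arms identically. Their regret for each arm is that of the better feedback type. The ordering assumption fails for $n$-duels, and our gain over both sources comes from the distributions they share. Zeng et al. (2026) and Fageot et al. (2026) combine ratings and comparisons under parametric models. We know of no earlier regret analysis combining ratings with $n$-duels.

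### B.3 Comparison with Work on Sums of Random Variables

The irregular behavior of comparisons between sums is known from nontransitive dice (Buhler et al., 2018). Hall (1980) studies the asymptotic gap between the mean and median of a sum. Lemma 3 below is a routine consequence of the Berry–Esseen theorem.

The solution of Stein's equation for a step function is classical, as is the use of anti-concentration to handle the jump in its derivative (Chen et al., 2011). Stein-type control variates appear in Assaraf and Caffarel (1999) and Oates et al. (2017), where the target density is known up to normalization. Lemma 1 instead treats an unknown, possibly discrete distribution, and gives both an exact expectation and a uniform bound.

## C Proof of Lemma 1

### C.1 Expectation

Shuffling preserves the law of the block. The variables $W,W',v$ are independent, with $\mathbb E\operatorname{sgn}W=q$ and $\mathbb EW'=\theta$. This proves (a).

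### C.2 Uniform Bound

The integral defining $m$ gives $m'(x)=xm(x)-1$, $|m'|\le1$ and $|m''|\le2$ on $[0,\infty)$. For fixed $v$, let $f(w)=m(|w|/\sqrt v)$, and set $f'(0)=0$. Then, for every real $w$,
$$\sqrt v\operatorname{sgn}w=wf(w)-vf'(w),\qquad |f'(w)|\le v^{-1/2}.\tag{2}$$
On an interval of length at most $2$, the oscillation of $f'$ is at most $4/v$ if the interval avoids $0$. It is at most $2/\sqrt v$ otherwise.

**Averaging the second coins.** Fix the block and the first coins, which fixes $v$. In the resulting array, put $b_k=(D_{k1}-D_{k2})/2\in[-1,1]$, $B^2=\sum_kb_k^2$ and $u=2B^2$. Under the second coins,
$$W=A+\zeta,\qquad W'=A-\zeta,\qquad \zeta=\sum_k\varepsilon_kb_k,$$
where $A$ is constant and the $\varepsilon_k$ are independent fair signs. By (2),
$$h=2\big(\zeta f(W)-B^2f'(W)\big)+(u-v)f'(W).\tag{3}$$

The first term vanishes if $B=0$, so suppose $B>0$. Let $w_k=W-\varepsilon_kb_k$. Averaging $\varepsilon_kb_kf(W)$ over $\varepsilon_k$ gives $b_k^2$ times the mean of $f'$ on $[w_k-|b_k|,w_k+|b_k|]$. This interval contains $W$, and it contains $0$ only if $|W|\le2$. Hence
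$$\big|\mathbb E_\varepsilon[\varepsilon_kb_kf(W)-b_k^2f'(W)]\big|\le b_k^2\Big(\frac4v+\frac2{\sqrt v}\Pr\nolimits_\varepsilon(|W|\le2)\Big).$$
Lemma 6 gives $\Pr_\varepsilon(|W|\le2)\le4/(\sqrt{2\pi}B)+2/B\le4/B$. Summing over $k$ and using (3),
$$|\mathbb E_\varepsilon h|\le\frac{4u}v+8\sqrt{\frac{2u}v}+\frac{|u-v|}{\sqrt v}\le16+11\,\frac{|u-v|}{\sqrt v}.\tag{4}$$
The last step uses $2\sqrt{u/v}\le1+u/v$ and, since $v\geq1$, $u/v\le1+|u-v|/\sqrt v$.

**Averaging the first coins.** Let $y_k=\frac12(D_{k1}-D_{k2})^2$ and $y_k'=\frac12(D_{k3}-D_{k4})^2$, both in $[0,2]$. The total $G=\sum_k(y_k+y_k')$ does not depend on the coins. The difference $S=v-1-u$ is a sum of the numbers $y_k'-y_k$ with independent fair signs. Thus $\mathbb ES^2\le2G$ and $v=1+(G+S)/2$.

If $G=0$, then $|u-v|/\sqrt v=1$. Otherwise, we have $v\ge G/4$ when $S\ge-G/2$, and $|S|\le2S^2/G$ when $S<-G/2$. In both cases,
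$$\frac{|u-v|}{\sqrt v}\le1+\frac{2|S|}{\sqrt G}+\frac{2S^2}G.$$
The right side has mean at most $1+2\sqrt2+4<8$. Since $\omega(v)\in[0,1]$ does not depend on the second coins, (4) gives (b).

### C.3 Lower Bound on the Slope

We have $\mathbb Ev=s^2$ and $\operatorname{Var}v\le2\sigma^2$. Markov's and Chebyshev's inequalities give $\Pr(v>8s^2)\le1/8$ and $\Pr(|W-\theta|>3s)\le1/9$.

Also $\Pr(v<s^2/65)\le1/8$. Indeed, this event is empty if $s^2\le65$, and otherwise its probability is at most $\Pr(|v-s^2|\ge s^2/2)\le8/s^2$. So, with probability at least $1/2$,
$$s^2/65\le v\le8s^2\quad\text{and}\quad|W-\theta|\le3s.\tag{5}$$
On this event, $|W|/\sqrt v\le9(\lambda+3)$. Since $m$ is positive and decreasing, (c) follows. ∎

## D Proof of Theorem 1

### D.1 Good Event and High Probability Bound

For a fixed pair, let $a=\mathbb E\sqrt v$. By (5) and Jensen's inequality, $\max\{1,s/17\}\le a\le s$.

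If $|\sqrt v-s|>x$, then $|v-s^2|>y:=x\max\{s,x\}$. Bernstein's inequality bounds the probability of this event by
$$2\exp\Big(-\frac{y^2}{4s^2+4y/3}\Big)\le2e^{-x^2/8}.$$
Thus $\sqrt v-a$ is sub-Gaussian with an absolute parameter. By Lemma 1(b), so is $\overline h-\mathbb E\overline h$. Each pair has at least $N/(8n)$ independent blocks, so
$$\rho:=\max_{i\ne j}\big(|\hat a_{ij}-a_{ij}|+|\hat h_{ij}-\mathbb E\hat h_{ij}|\big)\quad\text{satisfies}\quad\mathbb E\rho\lesssim\sqrt{\frac{n\log K}N}.$$

Let $\mathcal E$ be the event that $|\hat a-a|\le1/4$ and $|\hat\theta-\theta|\le a/2$ for all pairs. For each pair, sub-Gaussianity bounds the failure probability of the first condition by $2e^{-cN/n}$. Bernstein's inequality bounds that of the second by
$$2\exp\Big(-\frac{c(N/n)a^2}{\sigma^2+a}\Big)\le2e^{-c'N/n}.$$
For $N\ge Cn\log(Kn)$ with $C$ large, a union bound gives $\Pr(\mathcal E^c)\lesssim n^{-1}e^{-c''N/n}\lesssim(nN)^{-1/2}$.

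### D.2 Proof of the Regret Upper Bound

Condition on offline data in $\mathcal E$. Since $\hat\theta_{j1}\le a_{j1}/2\le\hat a_{j1}$, arm $1$ belongs to $\mathcal C$. Every other $i\in\mathcal C$ satisfies $\theta_{1i}\le\hat a_{1i}+a_{1i}/2\le2s_{1i}$. Lemma 1(c), with $\omega=1$, gives $\kappa_{1i}\ge c$.

Since $\hat a\le2\sqrt n$ and $|\hat h|\le104$, the feedback lies in $[-1,1]$. Its mean $z(i,j)$ is skew-symmetric. By Lemma 1(a), every $i\in\mathcal C\setminus\{1\}$ satisfies
$$106\sqrt n\,z(1,i)=\hat a_{1i}q_{1i}-\hat h_{1i}\ge\kappa_{1i}\theta_{1i}-\rho\ge cn\Delta_i-\rho .$$
The resulting lower bound also holds for $i=1$. Lemma 7 therefore bounds the conditional regret by $O(\sqrt{KT/n}+\rho T/n)$. Taking expectations and adding $T\Pr(\mathcal E^c)$ completes the proof. ∎

## E Proof of Theorem 2

### E.1 Hard Instances

**Lemma 2 (Exact ties).** *For each $n$ there is a law $P$ on $\{0,\frac12,1\}$ with the following property. For every $0<x\le1/(36n)$, some law $Q$ on the same set satisfies:*

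- *an $n$-duel between $Q$ and $P$ is a fair coin;*
- *the mean of $Q$ exceeds that of $P$ by at least $x/4$;*
- *both $\chi^2(P\|Q)$ and $\chi^2(Q\|P)$ are at most $72nx^2$.*

*Proof.* Let $\alpha=1/(12n)$ and $P=(1-2\alpha)\delta_0+\alpha\delta_{1/2}+\alpha\delta_1$. For $0\le y\le x/2$, put
$$Q_y=P+x(\delta_1-\delta_{1/2})+y(\delta_0-\delta_{1/2}).$$
The mean increases by $(x-y)/2\ge x/4$. Both laws give the points $0,\frac12,1$ masses at least $\frac56,\frac\alpha2,\alpha$, respectively. So both divergences are at most $0.3x^2+4.5x^2/\alpha+x^2/\alpha\le72nx^2$.

Let $g(y)$ be the expected outcome of $Q_y$ against $P$. It is continuous, and $g(0)\ge0$ by stochastic dominance. It remains to prove $g(x/2)\le0$.

For $t\in[0,1]$, let $R_t=P+t(Q_{x/2}-P)$. Let $U$ be a sum of $n-1$ draws from $R_t$ minus a sum of $n$ draws from $P$, and let $F(z)=\mathbb E\operatorname{sgn}(z+U)$. The expected outcome of $R_t$ against $P$ is zero at $t=0$, and its derivative is
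$$nx\Big[F(1)-F(\tfrac12)-\tfrac12\big(F(\tfrac12)-F(0)\big)\Big].$$
Now $U\in\frac12\mathbb Z$ and $\Pr(U\ne0)\le4n\alpha=1/3$. Hence
$$F(1)-F(\tfrac12)=\Pr(U\in\{-1,-\tfrac12\})\le\tfrac13,\qquad F(\tfrac12)-F(0)\ge\Pr(U=0)\ge\tfrac23.$$
The derivative is nonpositive, so $g(x/2)\le0$. Take $Q=Q_y$ at a zero of $g$. ∎

We use two families, each with a reference instance and instances $1,\dots,K$.

- **Tie family.** All arms have law $P$ in the reference instance. Instance $i$ changes arm $i$ to $Q$. The KL divergence per rating is at most $\chi^2(P\|Q)\le72nx^2$.
- **Bernoulli family.** All arms have law $\mathrm{Ber}(\frac12)$ in the reference instance. Instance $i$ changes arm $i$ to $\mathrm{Ber}(\frac12+x)$, where $x\le\frac14$. The KL divergence per rating is $-\frac12\log(1-4x^2)\le3x^2$.

### E.2 Proof of the Regret Lower Bound

It suffices to prove each term separately.

In the Bernoulli family, reveal the hidden ratings behind every duel. By the chain rule and data processing, the average divergence in Lemma 8 is at most $3x^2(N+2nT/K)$. Taking $x=\frac17(1+N+nT/K)^{-1/2}$ gives the first term.

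In the tie family, take $x=\frac1{36}\min\{1/n,\sqrt{\log K/(nN)}\}$. Every duel is a fair coin in every instance. Thus the likelihood ratio $R_i$ of instance $i$ to the reference involves only the offline ratings of arm $i$, and
$$\mathbb E_0(R_i-1)^2\le e^{72nNx^2}-1\le K^{1/16}-1\le K/16.$$
With $f_i$ as in Lemma 8,
$$\frac1K\sum_i\mathbb E_if_i=\frac1K\,\mathbb E_0\sum_iR_if_i\le\frac{1+\mathbb E_0\max_i|R_i-1|}K\le\frac1K+\frac14\le\frac34.$$
Lemma 8 gives the second term. ∎

## F Proof of Theorem 3

### F.1 Properties of an Uncalibrated Duel

**Lemma 3.** *For every pair, $|q|s\le6(1+|\theta|)$. If $\theta\ge20$, then $q\ge\frac14\min\{1,\theta/s\}$.*

*Proof.* For $\sigma>0$, Lemma 6 gives $|q-(2\Phi(\theta/\sigma)-1)|\le4/\sigma$. Thus $|q|\le(|\theta|+4)/\sigma$, which proves the first claim for $\sigma>1$. That claim is immediate for $\sigma\le1$.

Let $\theta\ge20$. If $\theta\ge2\sigma$, Chebyshev's inequality gives $q\ge1/2$. Otherwise, concavity of $\Phi$ on $[0,2]$ gives $q\ge(0.47\theta-4)/\sigma\ge\theta/(4\sigma)$. ∎

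### F.2 Good Event and the Reference Arm

Define
$$\rho=\sqrt{2n}\max_{i,j}|\hat q_{ij}-q_{ij}|,\qquad\mathcal E=\Big\{\max_{i,j}|\hat q_{ij}-q_{ij}|\le\tfrac18\Big\}.$$
The bias of each $\hat q_{ij}$ is at most $2V\le1/16$. Hoeffding's inequality and $M\ge C\log(Kn)$ give
$$\mathbb E\rho\lesssim\sqrt n\Big(V+\sqrt{\frac{\log K}M}\Big),\qquad\Pr(\mathcal E^c)\le K^2e^{-M/512}\lesssim\frac1{\sqrt{nM}}.\tag{6}$$
For the rest of this appendix, condition on offline data in $\mathcal E$.

**Lemma 4.** *If $\theta_{ij}\ge20+8\rho$, then $\hat q_{ij}\ge\frac18\min\{1,\theta_{ij}/s_{ij}\}$. Consequently, $n\Delta_r\le40+16\rho$.*

*Proof.* For such a pair, $|\hat q-q|\le\min\{1/8,\rho/\sqrt{2n}\}\le\frac18\min\{1,\theta/s\}$. The first claim follows from Lemma 3. In particular, $i\to j$ implies $\theta_{ji}<20+8\rho$.

A vertex of maximum out-degree reaches every vertex in at most two steps (Landau, 1953). Indeed, an unreached vertex would beat $r$ and everything that $r$ beats. Apply the preceding bound along a path from $r$ to arm $1$. ∎

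### F.3 Properties of the Tests

**Lemma 5.** *There are absolute constants $\beta,\Lambda$ with the following properties. Call arm $i$ far if $n\Delta_i>\Lambda(1+\rho)$, and near otherwise. Then $r$ is near, and:*

*(a) If $\rho\le1$ and $r\ne1$, then $\Pr(\tau_1<\infty)\le e^{-\ell}$.*

*(b) Every far arm satisfies $\mathbb E\tau_i^2\lesssim\ell^2/\Delta_i^2$.*

*Proof.* Drop the subscript $ri$ and write $\psi=\hat q^2(D+D^2)\in[-\frac14,2]$. Note that $\psi^2\le4\hat q^2D^2$.

(a) Lemma 4 gives $-56\le\theta\le0$. By Lemma 3, $|\hat q|s\le|q|s+\rho\lesssim1$. Also $n\mathbb ED^2=\sigma^2+\theta^2/n\lesssim s^2$. We can therefore fix an absolute $\beta$ with $9\hat q^2\mathbb ED^2\le\beta/n$.

Since $\mathbb ED\le0$ and $e^x\le1+x+2x^2$ for $x\le2$,
$$\mathbb Ee^\psi\le1+9\hat q^2\mathbb ED^2\le e^{\beta/n}.$$
Thus $\exp\sum_{k\le t}(\psi_k-\beta/n)$ is a nonnegative supermartingale starting at $1$. Ville's inequality proves (a).

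(b) Set $\Lambda=\max\{80,512\beta\}$. By Lemma 4, $r$ is near, and a far arm has $\theta\ge n\Delta_i/2\ge\max\{20+8\rho,256\beta\}$. The same lemma gives
$$n\mathbb E\psi\ge\frac1{64}\min\{1,\theta^2/s^2\}\,(\theta+\sigma^2)\ge\frac\theta{64},$$
because $\theta\ge1$ and $\theta+\sigma^2\ge\max\{\theta,s^2\}$.

Since $\mathbb ED\ge0$, we have $\mathbb E\psi^2\le4\mathbb E\psi$. The inequality $e^{-x}\le1-x+x^2$, valid for $x\ge-1$, gives $\mathbb Ee^{-\psi/8}\le1-\mathbb E\psi/16$. Hence
$$\mathbb Ee^{-(\psi-\beta/n)/8}\le\exp\Big(-\frac\theta{1024n}+\frac\beta{8n}\Big)\le e^{-\Delta_i/4096}.$$
It follows that $\Pr(\tau_i>t)\le\exp(\ell/8-t\Delta_i/4096)$ for integers $t\geq1$. Summing this tail bound, with $\ell\ge1$ and $\Delta_i\le1$, proves (b). ∎

### F.4 Proof of the Regret Upper Bound

By (6), it suffices to bound the conditional regret by a constant times
$$\min\{T/n,\sqrt{KT/n}\}+\rho T/n.\tag{7}$$
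For $T<Kn$, this follows from Lemma 4.

Suppose $T\ge Kn$. Extend the run to $L=\lceil T/n\rceil$ complete rounds, which can only increase the regret. Then $K\le L\le2T/n$, and both $K\ell^2$ and $e^{-\ell}L$ are $O(\sqrt{KL})$. Draw all test sequences in advance, independently of the blocks. We split the regret into three parts.

**1. Far arms.** The test of a far arm $i$ costs at most $2\Delta_i\tau_i$, including the pulls of $r$. Arm $i$ is its own stand-in in at most $(\tau_i/n)^2$ of the rounds in which it is proposed. Each such round makes at most $8n$ block pulls of it. By Lemma 5(b), its expected total cost is $O(\ell+\ell^2/(n\Delta_i))=O(\ell^2)$. The sum over far arms is $O(\sqrt{KL})$.

**2. Tests of near arms.** If $i$ is proposed in $L_i$ rounds, its test has at most $n(\sqrt{L_i}+1)$ steps. Each step costs at most $2\Lambda(1+\rho)/n$. Since $\sum_iL_i\le2L$, Cauchy–Schwarz bounds the total by $O((1+\rho)\sqrt{KL})=O(\sqrt{KL}+\rho L)$.

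**3. Block pulls of near arms.** Their total cost is always $O((1+\rho)L)$. This suffices if $\rho>1$, so assume $\rho\le1$. By Lemma 5(a), the event $\{r\ne1,\ \tau_1<\infty\}$ contributes $O(e^{-\ell}L)=O(\sqrt{KL})$.

Condition on test sequences outside that event. Arm $1$ is then always its own stand-in. By Lemma 1(a), every arm $j$ satisfies
$$105\,\mathbb EZ_{1j}=\kappa_{1j}\,n\Delta_j+(\hat q_{1j}-q_{1j})\,\mathbb E[\omega(v)\sqrt v]\ge\kappa_{1j}\,n\Delta_j-\rho.$$
If $j$ is near, then $0\le\theta_{1j}\le2\Lambda$, and Lemma 3 gives $|\hat q_{1j}|s_{1j}\lesssim1$. The weight in (1) is therefore bounded below on $[1,8s_{1j}^2]$, so $\kappa_{1j}\ge c$ by Lemma 1(c). Since $\kappa_{1j}\ge0$ for all arms,
$$105\,\mathbb EZ_{1j}\ge cn\Delta_j\mathbf 1\{j\text{ is near}\}-\rho.$$

The stand-ins in each round are determined by earlier rounds and the fixed test sequences. Hence the mean feedback is a predictable skew-symmetric matrix indexed by the proposals. Each use of a near stand-in $j$ costs $4n\Delta_j$. Lemma 7, with comparator $1$, bounds the expected total of these costs by $O(\sqrt{KL}+\rho L)$.

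The three parts give (7). ∎

## G Proofs of Theorem 4 and Corollary 1

### G.1 Regret Lower Bound

We apply Lemma 8 once for each term of Theorem 4.

**First term.** Use the tie family with unbiased offline duels. These are fair coins in every instance, so the average divergence is at most $72nx^2T/K$. Take $x=\min\{1/(36n),\frac1{24}\sqrt{K/(nT)}\}$.

**Second term.** Use the Bernoulli family online, and let $p^{\rm off}_{ij}=1/2$ throughout. Take $x=\frac15\min\{V/\sqrt n,\sqrt{K/T}\}$. Pinsker's inequality, applied to the ratings behind one duel, gives $|p_{ij}-\frac12|\le\sqrt{3nx^2/2}\le V$. So the instances are admissible. The average divergence is at most $3x^2T/K\le1/8$.

**Third term.** Rate arms $3,\dots,K$ always $0$. For arms $1$ and $2$, use the two-arm Bernoulli family with each rating $X$ replaced by $(1+X)/2$. Take unbiased offline duels. Only those between arms $1$ and $2$ depend on the instance, so each divergence is at most $3x^2(T+nM)$. Take $x=\frac15(T+nM)^{-1/2}$, for which the gap is $x/2$. ∎

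### G.2 Effective Sample Size

**Lower bound.** Lemma 8 applied to the Bernoulli family gives $\Omega((1+N+nM)^{-1/2})$. Applied to the tie family, it gives $\Omega((n(N+n))^{-1/2})$. The larger of these is at least a constant times the claimed rate.

**Upper bound.** Choosing the larger sample mean has expected gap $O((1+N)^{-1/2})$.

For $M\ge1$, a majority vote of the duels has expected gap $O(1/n+1/\sqrt{nM})$. To see this, suppose the gap is $\Delta\ge20/n$. The vote errs with probability at most $e^{-Mq^2/2}$.

- If $n\Delta^2\le2$, Lemma 3 bounds this by $e^{-Mn\Delta^2/64}$.
- If $n\Delta^2>2$, Lemma 3 bounds it by $e^{-M/32}$. A single duel errs with probability at most $e^{-n\Delta^2}$ by Hoeffding's inequality, so Markov's inequality also bounds the error by $2e^{-n\Delta^2}$. Use the geometric mean of these two bounds.

In both cases, $\Delta$ times the error probability is $O(1/\sqrt{nM})$.

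If $\min\{M,N\}\le Cn$, then $\min\{M,N+n\}\lesssim\min\{M,n\}$, and the better of the two rules attains the claimed rate.

Otherwise, run Algorithm 2 for $T=N$ pulls on the stored ratings, and output the arm of a uniformly random pull. By Theorem 3, the expected gap is $O(1/\sqrt{n\min\{M,N\}})$. The better of this rule and the sample-mean rule attains the claimed rate. ∎

## H Useful Lemmas

**Lemma 6 (Berry–Esseen; see Shevtsova, 2010).** *Let $S$ be a sum of independent variables, each within $b$ of its mean, with $\operatorname{Var}S=\sigma^2>0$. For all $x$, both $\Pr(S\le x)$ and $\Pr(S<x)$ are within $b/\sigma$ of $\Phi((x-\mathbb ES)/\sigma)$.*

**Lemma 7 (Sparring; Saha and Gaillard, 2022).** *Run Sparring on at most $K$ arms for $L$ rounds, with proposals $I_t,J_t$. Suppose the feedback lies in $[-1,1]$ and has conditional mean $z_t(I_t,J_t)$, where $z_t$ is skew-symmetric and determined by earlier rounds. Then, for every fixed available arm $i$,*
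$$\mathbb E\sum_{t\le L}\big[z_t(i,I_t)+z_t(i,J_t)\big]\lesssim\sqrt{KL}.$$

*Proof.* Tsallis-INF has expected regret $O(\sqrt{KL})$ against every fixed arm, for adaptively chosen losses in $[0,1]$ (Zimmert and Seldin, 2021, Theorem 1). The regrets of the two copies against $i$ are
$$\tfrac12\,\mathbb E\sum_t[z_t(i,J_t)-z_t(I_t,J_t)]\quad\text{and}\quad\tfrac12\,\mathbb E\sum_t[z_t(i,I_t)+z_t(I_t,J_t)].$$
Adding them proves the claim. ∎

**Lemma 8 (Change of measure; cf. Auer et al., 2002).** *Fix a policy, a reference instance, and instances $1,\dots,k$, where $2\le k\le K$. Suppose that in instance $i$, the mean of arm $i$ exceeds all other means by at least $\delta$. Let $\mathbb P_i$ be the law of the history, with $\mathbb P_0$ for the reference. Let $f_i$ be the fraction of plays given to arm $i$, counting a duel as two plays.*

*If $\frac1k\sum_i\mathbb E_if_i\le\frac34$, then some instance has regret at least $T\delta/4$. This condition holds whenever $\frac1k\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac18$. The same statements hold for the expected gap of a single selection, with $T=1$.*

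*Proof.* The regret in instance $i$ is at least $T\delta(1-\mathbb E_if_i)$, which proves the first claim. For the second, $\sum_if_i\le1$, so Pinsker's and Jensen's inequalities give $\frac1k\sum_i\mathbb E_if_i\le\frac1k+\frac14\le\frac34$. ∎
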